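# THE CLUSTER PROBLEM AND THE SHARPNESS OF INTERVAL MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

# THE UNIVARIATE BLACK-BOX CASE

**Abstract.** We ask how many calls to a natural interval extension are needed to enclose, with certainty and to within $\delta$, the minimum of a rational function of one variable. The algorithm computes exactly but cannot see the formula. We consider interval multiplications that are inclusion isotone and whose excess width is at most a constant times the product of the operands' widths. Suppose the minimizer is unique, interior and nondegenerate. If multiplication overestimates widths by a factor below $32/27$, as in Moore's arithmetic, then every algorithm needs order $\delta^{-1/2}$ calls, in the worst case over formulas for the given function with a fixed first order constant. This is the cost of bisection with its cluster. For each factor above $32/27$, we construct a multiplication for which $O(\log\log(1/\delta))$ calls suffice, even at a degenerate minimizer. The usual midpoint–radius multiplication also has this property.

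**Das Clusterproblem und die Schärfe der Intervallmultiplikation.** Das Minimum einer rationalen Funktion einer Variablen mit eindeutigem innerem Minimalpunkt soll allein durch Aufrufe einer natürlichen Intervallerweiterung eingeschlossen werden. Wir untersuchen inklusionsisotone Multiplikationen mit Fehler zweiter Ordnung. Bei einem Überschätzungsfaktor unter $32/27$ ist der Aufwand der Bisektion im ungünstigsten Fall unvermeidlich. Zu jedem größeren Faktor gibt es eine Multiplikation, mit der doppelt logarithmisch viele Aufrufe genügen.

*Key words and phrases.* cluster problem, midpoint test, natural interval extension, midpoint–radius arithmetic, lower bound.

## 1. Introduction and Basic Concepts

The problem studied here is

$$\text{enclose } f^*=\min_{x\in\mathbf X}f(x)\text{ in an interval of width at most }\delta, \tag{1}$$

where $\mathbf X\subset\mathbb R$ is a compact interval.

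Kearfott and Du [11] bounded the number of intervals of width $\epsilon$ that bisection with the midpoint test retains near a nondegenerate minimizer. For a first order inclusion function, this *cluster* can contain order $\epsilon^{-1/2}$ intervals. They recommend higher order extensions or acceleration devices. Both remedies appear to need more than the inclusion function that their algorithm takes as input. We ask whether a better algorithm could avoid the cluster with that input alone.

The answer depends on how intervals are multiplied. With Moore's exact product, no algorithm can avoid it (Theorem 1). With the coarser midpoint–radius product, one call bounds all derivatives of $f$ inside $\mathbf X$, and the cluster at a unique interior minimizer can be avoided. Among the admissible multiplications defined below, the infimum of the overestimation factors that permit this is $32/27$ (Theorems 2 and 3, Corollary 2).

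Later analyses of the cluster problem [5], [10], [15], [19] estimate the number of boxes used by branch and bound. Hertling [8] limits the convergence order of interval formulas. These results do not concern arbitrary algorithms. The closest lower bounds that do are those for certified Lipschitz optimization [3], [7], [20], which hide a bump between sample points. Here the bump must be a formula that reproduces every interval answer exactly, and Theorem 3 shows that this can be impossible.

Several of our tools are borrowed. Steps are made by iteration, as in Moore and Shannon [14]; for networks with nearly exact interval evaluations, see [2]. The linear algebra in Theorem 2 is a standard device [18]. The midpoint–radius product is the circular product of [6], and error bounds from complex enclosures are used in [9], [16]. Our lenses are the Poincaré neighborhoods of one-dimensional dynamics [12].

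Intervals are written in boldface. We write $w$, mid, rad and lb for width, midpoint, radius and lower bound. Also, $\langle a,r\rangle=[a-r,a+r]$ and $|\mathbf Y|=\max_{y\in\mathbf Y}|y|$. See [1] for the basic facts of interval arithmetic.

### Multiplications.

Let $\mathbf Y\mathbf Y'$ be the exact range of products. Call an operation $\otimes$ on intervals an *admissible multiplication* if

- (A1) $\mathbf Y\mathbf Y'\subset\mathbf Y\otimes\mathbf Y'$;
- (A2) $\otimes$ is inclusion isotone in both arguments;
- (A3) $w(\mathbf Y\otimes\mathbf Y')-w(\mathbf Y\mathbf Y')\le C_0\,w(\mathbf Y)w(\mathbf Y')$ for some constant $C_0$.

In particular, multiplication by a point is exact. The *overestimation factor* $\Lambda$ is the least number such that $w(\mathbf Y\otimes\mathbf Y')\le\Lambda\,w(\mathbf Y\mathbf Y')$ always holds. Moore's arithmetic uses $\mathbf Y\mathbf Y'$, so it has $\Lambda=1$.

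For $\mathbf Y=\langle a,r\rangle$ and $\mathbf Y'=\langle a',r'\rangle$, put

$$\mu_1=|a'|r,\qquad \mu_2=|a|r',\qquad \mu_3=rr',\qquad \mu=\min_i\mu_i .$$

The exact product has radius $\mu_1+\mu_2+\mu_3-\mu$. The *midpoint–radius product* is

$$\mathbf Y\circ\mathbf Y'=\langle aa',\ \mu_1+\mu_2+\mu_3\rangle .$$

It is isotone [1] and admissible, and it has $\Lambda=3/2$ [17].

Finally, put $\omega(\mathbf Y)=\min\{w(\mathbf Y),|\mathbf Y|\}$. For $\beta>0$, define

$$\mathbf Y\otimes_\beta\mathbf Y'=\tfrac79\,\mathbf Y\mathbf Y'+\tfrac29\,(\mathbf Y\circ\mathbf Y')+\beta\,\omega(\mathbf Y)\,\omega(\mathbf Y')\,[-1,1]. \tag{2}$$

This is admissible, since $\omega$ is isotone and $\omega\le w$. We have $\omega(\mathbf Y)\omega(\mathbf Y')\le w(\mathbf Y)|\mathbf Y'|\le w(\mathbf Y\mathbf Y')$, so $\Lambda\le\frac{10}{9}+2\beta$. Equality is attained at $\mathbf Y=\mathbf Y'=[0,1]$. Thus, as $\beta$ runs over $(1/27,\infty)$, the factor runs over $(32/27,\infty)$.

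### Inclusion functions.

A *formula* $E$ is built from $x$ and real constants by sums, differences, products and reciprocals. Its *natural extension* $\mathbf F$ evaluates products by $\otimes$ and the other operations by their exact ranges. We require $\mathbf F(\mathbf X)$ to be defined. Then $\mathbf F$ is defined on all subintervals, and at points it returns the value of the function $f$ represented by $E$.

By induction on the formula, $\mathbf F$ is of first order:

$$w(\mathbf F(\mathbf Y))-w(f(\mathbf Y))\le K\,w(\mathbf Y)\qquad\text{for all }\mathbf Y\subset\mathbf X .$$

We then say that $E$ *has constant* $K$.

### The algorithms considered.

A *certifying algorithm* is a deterministic procedure that solves (1) for every formula. It knows $\mathbf X$, $\delta$ and $\otimes$. It learns about the formula only by calling $\mathbf F$ on subintervals or points of its choice. Only calls are counted, and all computation is exact.

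## 2. The cluster in two arithmetics

We use Example 1(A) of [11]:

$$E=x(x-2)+1,\qquad \mathbf X=[0,2],\qquad f^*=0 .$$

Moore's arithmetic and midpoint–radius arithmetic give the same lower bound on each subinterval:

$$\operatorname{lb}\mathbf F([1+u,1+v])=uv-(v-u). \tag{3}$$

Suppose $\mathbf X$ is partitioned into $n$ intervals, on each of which (3) is at least $-\delta$. Each interval then satisfies $0<v-u\le\delta+uv$, and the subtraction formula for the tangent gives

$$\arctan(v/\sqrt\delta)-\arctan(u/\sqrt\delta)\le\arctan\sqrt\delta .$$

The left sides add up to $\pi-2\arctan\sqrt\delta$. Hence

$$n\ge\pi/\sqrt\delta-2. \tag{4}$$

The midpoint test therefore meets the same cluster in both arithmetics. We shall see that (4) constrains every algorithm in Moore's arithmetic, but not in midpoint–radius arithmetic.

## 3. Analysis of arbitrary algorithms

### A lower bound for each formula in Moore's arithmetic.

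**Lemma 1.** *Let $t_0<\dots<t_n$ be points of $\mathbf X$, and let $y_0<\dots<y_n$. There is a formula $\varphi$ without reciprocals that is increasing on $\mathbf X$, satisfies $\varphi(t_i)=y_i$ for all $i$, and evaluates to its exact range on every subinterval of $\mathbf X$ in Moore's arithmetic.*

*Proof.* The formula $g(u)=1-(1-u\cdot u)(1-u\cdot u)$ maps $[0,1]$ increasingly onto itself. It is exact on subintervals of $[0,1]$, because each product has two equal nonnegative factors. Put $m=(\sqrt5-1)/2$. Since $g(u)-u=u(1-u)(u^2+u-1)$, the iterates $g^k$ tend to $0$ on $[0,m)$ and to $1$ on $(m,1]$.

For $1\le j\le n$, let

$$s_j(x)=g^k\Big(m+\frac{x-(t_{j-1}+t_j)/2}{3w(\mathbf X)}\Big).$$

These formulas are increasing and exact. The matrix $\big(s_j(t_i)-s_j(t_{i-1})\big)_{i,j}$ tends to the identity as $k\to\infty$. For large $k$, the system

$$\sum_j\xi_j\big(s_j(t_i)-s_j(t_{i-1})\big)=y_i-y_{i-1}\qquad(1\le i\le n)$$

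therefore has a positive solution. Take $\varphi=\sum_j\xi_js_j$ plus a suitable constant. A positive combination of exact increasing formulas is exact. □

**Theorem 1.** *Let $E$ be evaluated in Moore's arithmetic. Let the endpoints of $\mathbf Y_1,\dots,\mathbf Y_q\subset\mathbf X$ divide $\mathbf X$ into cells, and suppose $\operatorname{lb}\mathbf F(\mathbf C)<v$ for some cell $\mathbf C$. Then there is a formula $\tilde E$, obtained by substituting polynomials for the occurrences of $x$ in $E$, such that*

$$\tilde{\mathbf F}(\mathbf Y_i)=\mathbf F(\mathbf Y_i)\quad(1\le i\le q)\qquad\text{and}\qquad\min_{\mathbf X}\tilde f<v .$$

*Proof.* Replace the $N$ occurrences of $x$ by distinct variables, obtaining $\hat E(y_1,\dots,y_N)$. Each variable occurs once, so the range of $\hat E$ on $\mathbf C^N$ is exactly $\mathbf F(\mathbf C)$. By continuity, there are interior points $y_1,\dots,y_N$ of $\mathbf C$ with $\hat E(y_1,\dots,y_N)<v$.

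Let $t=\operatorname{mid}\mathbf C$. By Lemma 1, there are exact increasing formulas $\varphi_j$ that fix the endpoints of all cells and satisfy $\varphi_j(t)=y_j$. Put $\tilde E=\hat E(\varphi_1,\dots,\varphi_N)$. Each $\varphi_j$ evaluates to $\mathbf X$ on $\mathbf X$ and to $\mathbf Y_i$ on $\mathbf Y_i$. Hence $\tilde E$ is a formula, and it gives the same answers as $E$. Finally, $\tilde f(t)<v$. □

**Corollary 1.** *In Moore's arithmetic, let $n(\delta)$ be the least size of a partition of $\mathbf X$ into intervals with $\operatorname{lb}\mathbf F\ge f^*-\delta$. Every certifying algorithm makes at least $(n(\delta)-1)/2$ calls on $E$.*

*Proof.* The lower end $v$ of the output is at least $f^*-\delta$. If some cell had $\operatorname{lb}\mathbf F<v$, the algorithm would give the same output on $\tilde E$, and it would be wrong. Hence the cells form such a partition. With $q$ calls there are at most $2q+1$ cells. □

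Conversely, $n(\delta)$ well chosen interval calls and one point call prove an enclosure of width $\delta$. Thus, for each formula, no argument from the answers is shorter than the best argument by the midpoint test by more than about a factor of two.

### Hidden steps below 32/27.

For the rest of this section, take $\mathbf X=[-1,1]$. This loses nothing, since affine substitutions are exact. For $\mathbf Y=\langle a,r\rangle$ with $r>0$ and for $z\in\mathbb C$, put

$$\rho_{\mathbf Y}(z)=\frac{r^2-|z-a|^2}{2r}\le\frac{w(\mathbf Y)}4 .$$

For $-1<c<1$, the map $T_c(z)=(z+c)/(1+cz)$ satisfies

$$1-|T_c(z)|^2=|T_c'(z)|\,(1-|z|^2),\qquad \operatorname{Im}T_c(z)=|T_c'(z)|\operatorname{Im}z. \tag{5}$$

Consequently, an increasing Möbius map $M$ of $\mathbf Y$ onto $\mathbf Z$ satisfies $\rho_{\mathbf Z}(M(x))=M'(x)\rho_{\mathbf Y}(x)$ on $\mathbf Y$.

**Lemma 2.** *Let $\otimes$ be admissible, with $w([0,1]\otimes[0,1])<32/27$. There are constants $\lambda>1$ and $c_1,C_1,\gamma>0$ with the following property. For each $h=\lambda^{-n}$, $n=0,1,\dots$, and each $t\in\mathbf X$, put*

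$$b(x)=h^{-1}\big(1+|x-t|/h\big)^{-1-\gamma}.$$

*Then there is a formula $S$, with function $s$ and natural extension $\mathbf S$, such that*

- (a) *$\mathbf S(\mathbf X)\subset[0,1]$;*
- (b) *$0<s'\le C_1b$ on $\mathbf X$, and $s(t+h)-s(t)\ge c_1$ if $t+h\in\mathbf X$;*
- (c) *$w(\mathbf S(\mathbf Y))\le C_1b(x)\,w(\mathbf Y)$ whenever $x\in\mathbf Y\subset\mathbf X$ and $w(\mathbf Y)\le c_1(h+|x-t|)$.*

*Proof.* All constants in this proof depend only on $\otimes$.

*The basic map.* Choose $\mathbf W$ of width less than $32/27$ that contains $[0,1]\otimes[0,1]$ in its interior. Let $M$ be the increasing Möbius map of $\mathbf W$ onto $[0,1]$ with $M(4/9)=2/3$. It can be written with a single occurrence of its argument, and is then evaluated exactly. Put

$$g(u)=M(u\cdot u),\qquad m=2/3 .$$

By (A2), the interval evaluation of $g$ maps subintervals of $[0,1]$ into $[0,1]$. Moreover $g(m)=m$, and

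$$\lambda:=g'(m)=\frac43\cdot\frac{2/9}{\rho_{\mathbf W}(4/9)}\ge\frac{32}{27\,w(\mathbf W)}>1 .$$

Since $g(0)>0$ and $g(1)<1$, there are further fixed points $m_-\in(0,m)$ and $m_+\in(m,1)$. The equation $g(u)=u$ has degree at most three. So these three are its only roots, and they are simple. It follows that $0<g'(m_\pm)<1$. Choose $\gamma>0$ with $g'(m_\pm)<\lambda^{-\gamma}$.

*Derivatives of the iterates.* By Koenigs' theorem [13, §8], there is a real analytic function $\Phi$ near $0$ with

$$\Phi(0)=m,\qquad\Phi'(0)=1,\qquad\Phi(\lambda\zeta)=g(\Phi(\zeta)).$$

The functional equation extends $\Phi$ to an increasing diffeomorphism of $\mathbb R$ onto $(m_-,m_+)$. For large $|\zeta|$, it gives $\Phi'(\lambda\zeta)\le\lambda^{-1-\gamma}\Phi'(\zeta)$. Hence $\Phi'(\zeta)\le C(1+|\zeta|)^{-1-\gamma}$ on $\mathbb R$.

Fix $\nu>0$ with $\mathbf J=\langle m,2\nu\rangle\subset(m_-,m_+)$, and let

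$$S=g^n\big(m+\nu(x-t)\big).$$

Then (a) holds. Write $y=m+\nu(x-t)$ and $D_i=(g^i)'(y)$. We have $g^i(y)=\Phi(\lambda^i\Phi^{-1}(y))$, and $(\Phi^{-1})'$ lies between two positive constants on $\mathbf J$. Therefore

$$0<D_i\le C\lambda^i\big(1+\lambda^i|x-t|\big)^{-1-\gamma}. \tag{6}$$

The case $i=n$ gives the first part of (b). The second part follows from

$$s(t)=m,\qquad s(t+h)\ge\Phi\big(\nu\min_{\mathbf J}(\Phi^{-1})'\big)>m .$$

Summing (6) gives the bound $C/h$. Splitting the sum where $\lambda^i|x-t|$ passes $1$ gives the bound $C/|x-t|$. Thus

$$\sum_{i<n}D_i\le\frac{C}{h+|x-t|}. \tag{7}$$

*Widths of the iterates.* Let $\mathbf Z\subset[0,1]$ have width $w$ and contain a point $z\in[m_-,m_+]$. By (A1) and (A3), $\mathbf Z\otimes\mathbf Z$ contains $z^2$ and has width at most $2zw+(1+C_0)w^2$. On this interval, $M'\le M'(z^2)+Cw$. Since $g'$ is bounded away from zero on $[m_-,m_+]$,

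$$w\big(M(\mathbf Z\otimes\mathbf Z)\big)\le g'(z)\,w\,(1+C'w).$$

Let $w_i$ be the width after $i$ interval evaluations of $g$, starting from $m+\nu(\mathbf Y-t)$. Applying the last inequality along the orbit of $y$ gives

$$w_i\le D_iw_0\exp\Big(C'\sum_{j<i}w_j\Big).$$

If $2C'w_0\sum_{j<n}D_j\le\ln2$, induction gives $w_i\le2D_iw_0$ for all $i\le n$. By (7), this condition follows from the hypothesis of (c) when $c_1$ is small enough. Now (6) gives (c). □

### Derivative bounds above 32/27.

For $0<\sigma\le1$, define the lens

$$L=\{z\in\mathbb C:\ |\operatorname{Im}z|\le\sigma(1-|z|^2)/2\},\qquad L(\langle a,r\rangle)=a+rL .$$

For $r>0$, a point $z$ lies in $L(\mathbf Y)$ exactly when $|\operatorname{Im}z|\le\sigma\rho_{\mathbf Y}(z)$. The set $L$ is convex, is symmetric about $0$, contains $[-1,1]$, and lies in the closed unit disc. Hence $L(\mathbf Y\pm\mathbf Z)=L(\mathbf Y)\pm L(\mathbf Z)$, and $\mathbf Y\subset\mathbf Z$ implies $L(\mathbf Y)\subset L(\mathbf Z)$.

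**Lemma 3.** *Let the multiplication be $\circ$, or $\otimes_\beta$ with $\beta>1/27$. There is $\sigma\in(0,1]$ such that, for every formula, $f$ is holomorphic near $L$ and $f(L)\subset L(\mathbf F(\mathbf X))$. Consequently, with $R=\operatorname{rad}\mathbf F(\mathbf X)$ and $\kappa=\sigma/3$,*

$$\frac{|f^{(k)}(x)|}{k!}\le\frac{R}{\big(\kappa(1-|x|)\big)^k}\qquad(|x|<1,\ k\ge1). \tag{8}$$

*Proof.* We show that each operation maps the lenses of its operands into the lens of its result. The first assertion then follows by induction on the formula. Sums and differences were treated above.

*Reciprocals.* If $|a|>r$, then

$$\frac1{a+ru}=\frac{a-rT_{r/a}(u)}{a^2-r^2},\qquad \frac1{\langle a,r\rangle}=\frac{\langle a,r\rangle}{a^2-r^2}.$$

By (5), $T_{r/a}$ preserves $L$.

*The product $\circ$.* For $u,v\in L$,

$$|\operatorname{Im}uv|\le|u||\operatorname{Im}v|+|v||\operatorname{Im}u|\le\tfrac\sigma2(|u|+|v|)(1-|uv|)\le\tfrac\sigma2(1-|uv|^2).$$

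Thus $uv\in L$. By symmetry we may assume $a,a'\ge0$, both here and for $\otimes_\beta$. Then

$$(a+ru)(a'+r'v)=aa'+\mu_1u+\mu_2v+\mu_3uv. \tag{9}$$

By convexity, this lies in $L(\mathbf Y\circ\mathbf Y')$. Any $\sigma$ will do.

*The product $[0,1]\otimes_\beta[0,1]$.* This interval is $\mathbf W=\langle\frac49,\frac59+\beta\rangle$. Put $\mathbf W_0=\langle\frac49,\frac{16}{27}\rangle$ and $\sigma=\min\{1,(\beta-\frac1{27})/3\}$. Expanding both sides verifies the identity

$$\rho_{\mathbf W_0}(t^2)-2t^2(1-t)=\Big(t-\frac23\Big)^2\Big(\frac7{24}+\frac78t-\frac{27}{32}t^2\Big). \tag{10}$$

The right side is nonnegative for $0\le t\le1$.

Let $z_j=x_j+iy_j\in L([0,1])$ for $j=1,2$. Then $0\le x_j\le1$, $|z_j|\le1$, and $|y_j|\le\sigma x_j(1-x_j)\le\sigma/4$. With $t=\sqrt{x_1x_2}$, it follows that

$$|\operatorname{Im}z_1z_2|\le\sigma x_1x_2(2-x_1-x_2)\le2\sigma t^2(1-t),\qquad|z_1z_2-t^2|\le\sigma/2 .$$

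On the unit disc, the gradient of $\rho_{\mathbf W_0}$ has length at most $39/16<3$. Also, $\rho_{\mathbf W}\ge\rho_{\mathbf W_0}+(\beta-\frac1{27})/2$ everywhere. Together with (10), these facts give

$$\rho_{\mathbf W}(z_1z_2)\ge\rho_{\mathbf W_0}(t^2)\ge2t^2(1-t).$$

Hence $z_1z_2\in L(\mathbf W)$.

*The general product $\otimes_\beta$.* Rewrite (9) as

$$\Big[aa'-\mu+(\mu_1-\mu)u+(\mu_2-\mu)v+(\mu_3-\mu)uv\Big]+4\mu\cdot\frac{1+u}2\cdot\frac{1+v}2 .$$

By the two preceding cases, this lies in $L(\mathbf D+4\mu\mathbf W)$, where

$$\mathbf D=\langle aa'-\mu,\ \mu_1+\mu_2+\mu_3-3\mu\rangle .$$

Comparing endpoints gives

$$\mathbf Y\mathbf Y'=\mathbf D+4\mu[0,1],\qquad\mathbf Y\circ\mathbf Y'=\mathbf D+4\mu[-\tfrac12,1].$$

Since $\omega(\mathbf Y)=r+\min(r,a)$, the arithmetic–geometric mean inequality gives

$$\omega(\mathbf Y)\omega(\mathbf Y')\ge4\sqrt{\min(\mu_3,\mu_2)\min(\mu_3,\mu_1)}\ge4\mu .$$

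By (2), therefore, $\mathbf D+4\mu\mathbf W\subset\mathbf Y\otimes_\beta\mathbf Y'$. This completes the induction.

Finally, $L$ contains $\pm1$ and the disc of radius $\kappa$ about $0$. By convexity, it contains the disc of radius $\kappa(1-|x|)$ about $x$. On that disc $|f-\operatorname{mid}\mathbf F(\mathbf X)|\le R$, so (8) is Cauchy's estimate. □

### Main theorems and a corollary.

**Theorem 2.** *Let $\otimes$ be admissible, with $w([0,1]\otimes[0,1])<32/27$; this holds whenever $\Lambda<32/27$. There is $c>0$, depending only on $\otimes$, with the following property. Suppose $f$ has a formula $E$ with constant $K$. Let $\eta>0$ and $0<\delta\le c\eta$, and suppose $f\le f^*+\delta$ on a subinterval $\mathbf I$ of $\mathbf X$ of length $\ell$. Then $f$ has a formula with constant $K+\eta$ on which every certifying algorithm makes at least*

$$\lfloor c\,\eta\,\ell/\delta\rfloor$$

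*calls. This remains true for algorithms that are required to be correct only on formulas with constant $K+\eta$.*

*Proof.* We use the constants of Lemma 2. Fix $B\ge1$ so large that

$$2C_1\sum_{k\ge1}(Bk)^{-1-\gamma}\le c_1/2 .$$

Let $h=\lambda^{-n}$, to be chosen later, and put $N=\lfloor\ell/(Bh)\rfloor$. Choose points $t_1,\dots,t_N$ with spacing $Bh$ such that $[t_j,t_j+h]\subset\mathbf I$. Let $S_j$ be the formula of Lemma 2 for $t_j$.

We first show that, for some $C_2$ depending only on $\otimes$,

$$\sum_jw(\mathbf S_j(\mathbf Y))\le C_2\,w(\mathbf Y)/h\qquad\text{for all }\mathbf Y\subset\mathbf X. \tag{11}$$

Fix $x\in\mathbf Y$. The indices with $w(\mathbf Y)\le c_1(h+|x-t_j|)$ contribute $O(w(\mathbf Y)/h)$, by (c) and the spacing of the $t_j$. Other indices exist only if $w(\mathbf Y)>c_1h$, and they satisfy $|x-t_j|<w(\mathbf Y)/c_1$. There are at most $3w(\mathbf Y)/(c_1h)$ of them, and by (a) each contributes at most $1$. This proves (11).

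Put $\theta=\eta h/(2C_2)$. For $\xi\in[-1,1]^N$, consider the formula

$$E_\xi=E+\theta\sum_j\Big(\frac{1+\xi_j}2\,S_j-\frac{1-\xi_j}2\,S_j\Big).$$

It represents $f+\theta G$, where $G=\sum_j\xi_js_j$. Its natural extension is

$$\mathbf F_\xi(\mathbf Y)=\mathbf F(\mathbf Y)+\theta\sum_j\big\langle\xi_j\operatorname{mid}\mathbf S_j(\mathbf Y),\ \operatorname{rad}\mathbf S_j(\mathbf Y)\big\rangle. \tag{12}$$

By (11), the added terms increase the computed width by at most $\eta w(\mathbf Y)/2$. They decrease the width of the true range by at most the same amount. Thus every $E_\xi$ has constant $K+\eta$, and $E_0$ is a formula for $f$.

Suppose an algorithm stops on $E_0$ after calls $\mathbf Y_1,\dots,\mathbf Y_q$ with $q<N$. The equations

$$\sum_j\xi_j\operatorname{mid}\mathbf S_j(\mathbf Y_k)=0\qquad(1\le k\le q)$$

have a solution with $\max_j|\xi_j|=1$. By (12), the formulas $E_\xi$ and $E_{-\xi}$ give exactly the same answers as $E_0$.

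Choose $i$ with $|\xi_i|=1$. By (b), $s_i$ increases by at least $c_1$ on $[t_i,t_i+h]$, while each other $s_j$ increases there by at most $C_1(B|i-j|)^{-1-\gamma}$. Hence

$$|G(t_i+h)-G(t_i)|\ge c_1/2 .$$

After replacing $\xi$ by $-\xi$ if necessary, $G\le-c_1/4$ at some point of $\mathbf I$. The minimum of $f+\theta G$ is then at most $f^*+\delta-\theta c_1/4$.

Now put $h_0=16C_2\delta/(c_1\eta)$, which is less than $1$ if $c$ is small. Choose $h=\lambda^{-n}$ in $(h_0,\lambda h_0]$. Then $\theta c_1/4>2\delta$, so the minimum of $f+\theta G$ is below $f^*-\delta$. But the algorithm's output contains $f^*$ and has width at most $\delta$, so it is wrong for $E_\xi$.

Thus $q\ge N$. Finally, $N\ge\lfloor c\eta\ell/\delta\rfloor$ if $c\le c_1/(16C_2\lambda B)$. □

For the multiplications of Lemma 3, we use the following procedure.

**Algorithm 1.**

0. *Set $R:=\operatorname{rad}\mathbf F(\mathbf X)$ and $k:=0$.*
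1. *Increase $k$ by one. Call $\mathbf F$ on each of $2^k$ equal parts of $\mathbf X$. Let $l$ be the least lower bound and $u$ the least upper bound.*
2. *If $u-l\le\delta$, return $[l,u]$.*
3. *Let $\mathbf Y$ be the hull of the parts whose lower bound is at most $u$. Set $d:=\kappa(1-|\mathbf Y|)$. If $w(\mathbf Y)>d/2$, go to 1.*
4. *Call $\mathbf F$ at $k$ distinct points of $\mathbf Y$, and form the interpolating polynomial $P$ of degree less than $k$. Set $e:=R\,(w(\mathbf Y)/d)^k$ and $v:=\min_{\mathbf Y}P$.*
5. *If $2e\le\delta$, return $[v-e,v+e]$.*
6. *Let $\mathbf Z$ be the hull of $\{x\in\mathbf Y:P(x)\le v+2e\}$. If $w(\mathbf Z)\le w(\mathbf Y)^2$, set $\mathbf Y:=\mathbf Z$ and go to 4. Otherwise go to 1.*

**Theorem 3.** *Let the multiplication be $\circ$, or $\otimes_\beta$ with $\beta>1/27$. Then Algorithm 1 is a certifying algorithm. If $f$ has a unique global minimizer $x^*$, lying in the interior of $\mathbf X$, then the algorithm makes $O(\log\log(1/\delta))$ calls as $\delta\to0$. The implied constant depends only on $f$, the constant $K$ of the formula, and the multiplication.*

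*Proof.* By (8) and the interpolation remainder formula, $|f-P|\le e$ on $\mathbf Y$. Hence steps 3 and 6 keep all global minimizers, and both possible outputs contain $f^*$.

Put $K'=K+\max_{\mathbf X}|f'|$. Then $w(\mathbf F(\mathbf Z))\le K'w(\mathbf Z)$ for every subinterval $\mathbf Z$, and $R\le K'$.

Fix $k$. After $i$ returns from step 6 to step 4, we have $w(\mathbf Y)/d\le2^{-2^i}$, since $d\le1$. Hence $e\le K'2^{-2^i}$. So step 4 is executed $O(\log\log(1/\delta))$ times for each $k$. Step 2 succeeds once $K'2^{1-k}\le\delta$. Thus the algorithm always stops.

Now suppose $x^*$ is unique and interior. Since $f$ is rational and nonconstant, there are an even $p\ge2$ and $c_f>0$ such that

$$f(x)-f^*\ge c_f|x-x^*|^p\qquad\text{on }\mathbf X .$$

On every part kept in step 3, $f\le f^*+2K'2^{1-k}$. Hence the interval $\mathbf Y$ of step 3 shrinks to $x^*$ as $k$ grows, uniformly over formulas with constant $K$. For large $k$, the algorithm therefore passes from step 3 to step 4, with $d\ge\kappa(1-|x^*|)/2$.

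At each point of the set in step 6, $f\le v+3e\le f^*+4e$. For large $k\ge2p+1$, this gives

$$w(\mathbf Z)\le2(4e/c_f)^{1/p}\le C\,w(\mathbf Y)^{2+1/p},$$

with $C$ independent of $k$ and $\delta$. The right side is at most $w(\mathbf Y)^2$ once $w(\mathbf Y)$ is small.

So there is $k_0$, depending only on $f$, $K$ and the multiplication, such that the algorithm never returns to step 1 when $k=k_0$. The total number of calls is at most $2^{k_0+1}+k_0^2\,O(\log\log(1/\delta))$. □

**Corollary 2.** *Let $f$ have a unique global minimizer, lying in the interior of $\mathbf X$, at which $f-f^*$ vanishes to order $p$. Fix $K$ strictly larger than the constant of some formula for $f$. Let $N(\delta)$ be the number of calls needed by the best certifying algorithm, in the worst case over formulas for $f$ with constant $K$. As $\delta\to0$:*

1. *For every admissible multiplication with $\Lambda<32/27$, we have $N(\delta)=\Theta(\delta^{1/p-1})$. This order is attained by bisection with the midpoint test.*
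2. *For every $\Lambda>32/27$, there is an admissible multiplication with factor $\Lambda$ for which $N(\delta)=O(\log\log(1/\delta))$. The same bound holds in midpoint–radius arithmetic.*

*Proof.* Part 2 follows from Theorem 3 and (2). The lower bound in part 1 is Theorem 2, with $\ell$ of order $\delta^{1/p}$.

For the upper bound, bisect breadth first and evaluate all midpoints. The intervals of width $\epsilon$ that survive the midpoint test lie in $\{f\le f^*+2K'\epsilon\}$, so there are $O(\epsilon^{1/p-1})$ of them. The gap between the best midpoint value and the least lower bound is at most $K'\epsilon$. Summing over the levels until $K'\epsilon\le\delta$ gives the result. □

### Remarks.

*Remark 1.* For $p=2$, part 1 of Corollary 2 has the exponent $-1/2$ of [11]. Below the threshold, no choice of subdivision, interpolation or rejection test improves that exponent.

*Remark 2.* The interval $P(\mathbf Y)+[-e,e]$ from step 4 is an inclusion function of order $k$ on intervals that stay a fixed distance from $\pm1$. It is an interpolation form in the sense of Cornelius and Lohner [4]. Here its remainder bound comes from a single call to a first order extension.

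*Remark 3.* Apart from multiplications by constants, the only products in Lemma 2 are squares. Hence adding an exact squaring operation to midpoint–radius arithmetic makes the lower bound of Theorem 2 valid there too.

*Remark 4.* The hard formula in Theorem 2 depends on $\delta$, whereas Corollary 1 applies to each fixed formula. Both results assume that no bound on the length of the formula is known, and both concern algorithms that are never wrong. Neither restricts methods that read the formula, such as automatic differentiation.

## 4. A numerical illustration

We return to the example of §2. The figures below come from closed formulas; no machine experiments were made.

(A) In Moore's arithmetic, (4) and Corollary 1 show that every certifying algorithm makes at least $\pi/(2\sqrt\delta)-3/2$ calls.

(B) In midpoint–radius arithmetic, the first call gives $\mathbf F([0,2])=[-3,3]$. For $\circ$, the induction in Lemma 3 works equally well with the unit disc in place of $L$. This one answer therefore proves that $|f(z)|\le3$ for $|z-1|\le1$.

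Next, call $\mathbf F$ on the eight intervals $1\pm[\frac1{j+1},\frac1j]$, $j=1,\dots,4$. By (3), the answers prove that $f\ge0$ for $|x-1|\ge1/5$.

Finally, call $\mathbf F$ at the $k$ Chebyshev points of $\langle1,\frac15\rangle$, with $k\ge3$ odd. The interpolant is $(x-1)^2$. By Cauchy's estimate, the interpolation error is at most $3(5/4)^k\cdot2\cdot10^{-k}=6\cdot8^{-k}$. Since $1$ is a node, these $9+k$ calls prove that $f^*\in[-6\cdot8^{-k},0]$.

| | $\delta=10^{-3}$ | $\delta=10^{-6}$ | $\delta=10^{-9}$ | $\delta=10^{-12}$ |
|---|---|---|---|---|
| Moore: calls necessary | 49 | 1570 | 49672 | 1570795 |
| Midpoint–radius: calls sufficient | 14 | 18 | 20 | 24 |

Table 1.

The two arithmetics give the same lower bounds throughout this example. They differ in what their answers imply about the unseen formula.

## 5. Conclusions and future work

For black-box natural extensions of univariate formulas, the cost of the cluster is governed by the multiplication rule as well as by the order of the extension. Moore's arithmetic is sharp enough to conceal a steep step, so the estimate of [11] cannot be improved by any certifying algorithm. Midpoint–radius arithmetic remains valid on complex discs, and its overestimation pays for bounds on all derivatives. For admissible multiplications, the dividing factor $32/27$ is four times the maximum of $2t^2(1-t)$ on $[0,1]$.

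The following questions are left open.

1. What happens when $\Lambda=32/27$ exactly?
2. What happens without (A3), for example when every product is inflated by a fixed percentage?
3. What are the corresponding sharp bounds in several variables?
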